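\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\newcommand{\hb}{\hat\beta}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Worst-case error of Penalized Euclidean Distance]
{The Worst-Case Error of Penalized Euclidean Distance Regression under Optimal Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Penalized Euclidean Distance regression, due to Vasiliu, Dey and Dryden, adds the geometric
mean of the $\ell_1$ and $\ell_2$ norms of the coefficients to the length of the residual.
We determine how well its global minimizers recover an $s$-sparse vector of $p$ coefficients
from $n$ observations with Gaussian noise of variance $\sigma^2$, for large $p$ and predictors
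of unit length. For every design, and even when the tuning parameter is chosen with knowledge
of the truth, the larger of the squared estimation and prediction errors is in the worst case
at least of order $\sigma^2\sqrt{sp}$. Let $m=\min(n,p)$ exceed a constant multiple of
$\sqrt{sp}$. Then for orthonormal designs, and with high probability for Gaussian designs with
well-conditioned covariance, each of the two errors has the exact worst-case order
$\sigma^2\min\{s\sqrt p,(spm)^{1/3}\}$ under the best tuning. If the tuning parameter is fixed
in advance and $m$ exceeds a constant multiple of $s\sqrt p$, the best order for the larger
error on these designs is $\sigma^2s\sqrt p$, and it is attained without knowing $\sigma$.
\end{abstract}

\keywords{Euclidean distance; Lower bound; Nonconvex penalty; Oracle tuning; Pivotal recovery; Sparsity.}

\maketitle

\section{Introduction}

Regression with many more predictors than observations is feasible when only a few of the
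predictors matter. If $s$ out of $p$ coefficients are non-zero and the predictors have unit
length, the Lasso \citep{Tib} has squared estimation and prediction errors
$O(\sigma^2s\log p)$ under a restricted eigenvalue condition \citep{BRT}. The Square Root Lasso
\citep{BCW} reaches this rate with a tuning parameter that is free of the noise level $\sigma$,
a property known as pivotal recovery. The Elastic Net \citep{ZH} has a different merit, in that
it gives similar coefficients to strongly correlated predictors. In order to have both
properties at once, \citet{VDD} proposed the Penalized Euclidean Distance (PED) estimator, and
stated a signal recovery theorem for it with the rate of the Lasso. We ask what the best
possible theorem of that kind is, when one is free to impose any condition on the design and to
use any rule for tuning.

Several lower bounds for penalized regression are related to this question. \citet{ZWJ}
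construct designs on which estimators with coordinate-separable penalties have local minima that
predict poorly. \citet{Bellec} treats arbitrary designs and seminorm penalties, including
data-driven tuning, by means of two quantities called the noise barrier and the large signal
bias. \citet{PM} show that on certain ill-conditioned diagonal designs the error of the Lasso
scales with $\sqrt{sp}$ even under oracle tuning. Upper bounds for the square root loss with a
general norm penalty are given by \citet{SvdG}. The PED penalty is not separable, and we shall
see that it is not convex either, so none of these results covers it.

We prove a lower bound that holds for every design and for all values of the tuning parameter
simultaneously. It depends on the design only through the mean squared correlation of the
predictors, and it is always at least of order $\sigma^2\sqrt{sp}$. We then prove a matching
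upper bound for a class of regular designs, which contains the orthonormal and, with high
probability, the well-conditioned Gaussian ones. For these designs the worst-case squared error
under the best tuning has order
\[
\sigma^2\min\{s\sqrt p,\ (spm)^{1/3}\},\qquad m=\min(n,p),
\]
with no logarithmic gap, once $m$ exceeds a constant multiple of $\sqrt{sp}$. The cube root
comes from a feature of the geometric mean: one large coefficient raises the threshold applied
to all the others. All results concern global minimizers, which is how the estimator is defined.

\section{Penalized Euclidean distance}

\subsection{Notation}
The model is $Y=X\beta^*+\sigma\epsilon$, where $X$ is a fixed $n\times p$ matrix with columns
$X_j$, $\sigma>0$ and $\epsilon\sim N(0,I_n)$. A vector is $s$-sparse if it has at most $s$
non-zero entries, where $1\le s\le p$. The Euclidean norm is $\|\cdot\|$, the $\ell_q$ norm is
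$\|\cdot\|_q$, and $X^+$ is the pseudoinverse. We write $m=\min(n,p)$ and $a\vee b=\max(a,b)$,
and we fix a level $\alpha\in(0,1)$. For an estimate $\hb$ put
\[
u=\hb-\beta^*,\qquad \err(\hb)=\max\{\|u\|^2,\|Xu\|^2\}.
\]
Our rates are expressed through
\[
\psi(y)=\min\{s\sqrt p,\ (spy)^{1/3}\}.
\]
If $y\le\sqrt{sp}$ then $\psi(y)\le\sqrt{sp}$, and if $y\ge\sqrt{sp}$ then
$\sqrt{sp}\le\psi(y)\le y$.

\subsection{The objective function}
A \emph{PED estimate} is any global minimizer, for any $\lambda>0$, of
\begin{equation}\label{obj}
L_{PED}(\lambda,\beta)=\|Y-X\beta\|+\lambda f(\beta),\qquad f(\beta)=\sqrt{\|\beta\|\,\|\beta\|_1}.
\end{equation}
Minimizers exist because the objective is continuous and coercive. A statement about all PED
estimates covers every way of choosing $\lambda$, including cross-validation and rules that use
$\beta^*$.

H\"older's inequality gives
\begin{equation}\label{holder}
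\|\beta\|_{4/3}\le f(\beta)\le p^{1/4}\|\beta\| .
\end{equation}
Lemma 1 of \citet{VDD} asserts that $f$ is a norm, but this fails for $p\ge4$. Indeed
\[
f(1,t,t,t,0,\dots,0)=(1+3t)^{1/2}(1+3t^2)^{1/4}=1+\tfrac32t-\tfrac38t^2+O(t^3)
\]
is strictly concave for small $t>0$. We therefore never use the triangle inequality for $f$.

\subsection{Standardized and regular designs}
Every design in this paper is standardized, meaning that $\|X_j\|=1$ for all $j$. Centring $X$
and $Y$ as well gives the same model in dimension $n-1$. For columns of length $\sqrt n$, our
bounds divided by $n$ are bounds for $\|u\|^2$ and $\|Xu\|^2/n$.

With $\rho_{ij}=X_i^TX_j$, the \emph{effective rank} of the design is
\[
\nu=\Big(\frac1{p^2}\sum_{i,j=1}^p\rho_{ij}^2\Big)^{-1}=\frac{p^2}{\tr\{(X^TX)^2\}},
\qquad 1\le\nu\le m .
\]
Put $\kappa=p^{1/4}/\sqrt n$. For $K\ge1$ we call $X$ \emph{$K$-regular} if, for all
$v\in\mathbb R^p$ and $w\in\mathbb R^n$,
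\begin{align}
\|v\|&\le K(\|Xv\|+\kappa\|v\|_{4/3}),\tag{R1}\\
\|Xv\|&\le K(\|v\|+\kappa\|v\|_{4/3}),\tag{R2}\\
\sqrt{p/n}\,\|w\|&\le K(\|X^Tw\|+\|w\|).\tag{R3}
\end{align}
Condition (R1) is an $\ell_{4/3}$ analogue of the restricted eigenvalue inequality of
\citet{RWY}. Designs with orthonormal columns are $1$-regular, and Gaussian designs are treated
in Section \ref{appl}. By (R2) the operator norm of a $K$-regular design is at most
$2K\sqrt{p/m}$. Since $\tr(X^TX)=p$, it follows that
\begin{equation}\label{nu}
m/(4K^2)\le\nu\le m .
\end{equation}

\section{Theoretical Results}

\subsection{Lower bounds for every design}
The first obstruction does not depend on the two norms having equal weight. We state it for
$f_\theta(\beta)=\|\beta\|_1^\theta\|\beta\|^{1-\theta}$, $0\le\theta\le1$, so that $f=f_{1/2}$.
All proofs are in the Appendix.

\begin{proposition}\label{ridge}
Replace $f$ by $f_\theta$ in (\ref{obj}) and let $d=s^\theta p^{1-\theta}/64$. For every design
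there is an $s$-sparse $\beta^*$ such that, with probability at least $1-192/d$, all global
minimizers for all $\lambda>0$ satisfy $\err(\hb)\ge\sigma^2d/16$. If $\rank X\le d$, then for
any $T>0$ there is an $s$-sparse $\beta^*$ for which they all satisfy $\|u\|\ge T$ with
probability at least $1-\alpha$.
\end{proposition}

The reason is that a suitable ridge estimate, which ignores sparsity, fits the data better than
the truth does and also has a smaller penalty. When the predictors are weakly correlated there
is a second and larger source of error.

\begin{theorem}\label{lower}
There are $c>0$ and $p_0$, depending only on $\alpha$, with the following property. For
$p\ge p_0$, every $s$ and every design, there is an $s$-sparse $\beta^*$ such that, with
probability at least $1-\alpha$, all PED estimates satisfy
\[
\err(\hb)\ge c\,\sigma^2\max\{\sqrt{sp},\ \psi(\nu)\}.
\]
\end{theorem}

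The following calculation explains the form of $\psi$; take $\sigma=1$. A PED estimate
thresholds at the level $\Lambda\hat k/2$, where
\[
\Lambda=\lambda\|Y-X\hb\|,\qquad \hat k=(\|\hb\|/\|\hb\|_1)^{1/2}.
\]
While the signal is smaller than a constant times $\sqrt\nu$, we need $\Lambda\gtrsim p^{1/4}$,
since otherwise the minimizer fits the noise. Let $\beta^*$ consist of one coefficient of order
$\sqrt\nu$, together with about $s$ small ones of joint length $b$. The large coefficient makes
$\hat k^2$ of order $\min\{1,\sqrt{\nu/s}/b\}$. The small ones then fall below the threshold
when $b^2/s\lesssim\sqrt p\,\hat k^2$, that is, when $b^2\lesssim\psi(\nu)$.

The two conclusions of Theorem 2 of \citet{VDD} together give $\err(\hb)=O(\sigma^2s\log p)$.
That theorem assumes that a constant $k^*_{\bar c}$ is bounded away from zero. For
$\beta^*\ne0$, however, $k^*_{\bar c}$ is the infimum of a ratio that tends to zero at the
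origin, over a set containing a punctured neighbourhood of the origin, and so it vanishes.
Theorem \ref{lower} shows that, when $p/s$ is much larger than $\log^2p$, no other assumption on
the design can deliver those conclusions for all $s$-sparse vectors. It also shows that, for
columns of length $\sqrt n$ and fixed $\sigma$, uniform consistency in both estimation and
prediction requires $sp=o(n^2)$, however the predictors are grouped.

\subsection{The exact rate under oracle tuning}
On regular designs the lower bound holds for each of the two errors separately, and it is
attained.

\begin{theorem}\label{exact}
There are positive $c,C,M$, depending only on $K$ and $\alpha$, such that the following hold
whenever $X$ is $K$-regular and $m\ge M\sqrt{sp}$.
\begin{enumerate}
\item[(a)] For some $s$-sparse $\beta^*$, with probability at least $1-\alpha$, all PED
estimates satisfy
\[
\min\{\|u\|^2,\|Xu\|^2\}\ge c\,\sigma^2\psi(m).
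\]
\item[(b)] For every $s$-sparse $\beta^*$ there is a non-random $\lambda$ such that, with
probability at least $1-\alpha$, every global minimizer of $L_{PED}(\lambda,\cdot)$ satisfies
\[
\err(\hb)\le C\sigma^2\psi(m).
\]
\end{enumerate}
\end{theorem}

The value of $\lambda$ in (b) is given in (\ref{tuning}). It uses $s$, $\|\beta^*\|/\sigma$ and
$\|\beta^*\|_1/\sigma$, so it is an oracle choice. Its purpose is to show that (a) cannot be
improved.

\subsection{Pivotal recovery}
In pivotal recovery one value of $\lambda$ has to serve all signals. The next theorem gives the
best guarantee of this type.

\begin{theorem}\label{pivot}
\begin{enumerate}
\item[(a)] There are $c>0$ and $p_0$, depending only on $\alpha$, such that for $p\ge p_0$,
every $s$, every design and every non-random $\lambda>0$, there is an $s$-sparse $\beta^*$ for
which, with probability at least $1-\alpha$, every global minimizer of $L_{PED}(\lambda,\cdot)$
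satisfies
\[
\err(\hb)\ge c\,\sigma^2\min\{s\sqrt p,\ \nu\}.
\]
\item[(b)] There are $L,C,M$, depending only on $K$ and $\alpha$, such that if $X$ is
$K$-regular, $m\ge Ms\sqrt p$ and $\lambda=Lp^{1/4}/\sqrt n$, then for every $s$-sparse
$\beta^*$, with probability at least $1-\alpha$, every global minimizer satisfies
\[
\err(\hb)\le C\sigma^2s\sqrt p .
\]
\end{enumerate}
\end{theorem}

By (\ref{nu}) the two bounds agree under the assumptions of (b). Pivotal recovery is thus
possible, with the scaling $p^{1/4}/\sqrt n$ identified by \citet{VDD} and without their normal
quantile factor. Its rate has $\sqrt p$ where the Square Root Lasso has $\log p$.

\section{Application to Gaussian Designs}\label{appl}

\begin{proposition}\label{gauss}
Let $Z$ have $n$ independent $N(0,\Sigma)$ rows, where $\Sigma$ is a correlation matrix with
eigenvalues in $[1/a,a]$, and let $X_j=Z_j/\|Z_j\|$. There are $K$ and $C$, depending only on
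$a$ and $\alpha$, such that if $n\ge C\log(2p)$ then $X$ is $K$-regular with probability at
least $1-\alpha$.
\end{proposition}

This includes the correlations $\Sigma_{jk}=\rho^{|j-k|}$ in the simulation study of
\citet{VDD}, with $a=(1+|\rho|)/(1-|\rho|)$. Take such a design with $n\le p$ and rescale its
columns to length $\sqrt n$. By Proposition \ref{ridge} and Theorem \ref{exact}, the worst-case
value of $\|\hb-\beta^*\|^2$ under the best tuning is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Sample size & Order of the squared error\\ \hline
$n\le\sqrt{sp}/64$ & unbounded\\
$M\sqrt{sp}\le n\le s^2\sqrt p$ & $\sigma^2(sp)^{1/3}n^{-2/3}$\\
$n\ge\max\{M\sqrt{sp},\ s^2\sqrt p\}$ & $\sigma^2s\sqrt p/n$
\end{tabular}
\end{center}
In the middle range the error decreases only like $n^{-2/3}$.

These designs have $\nu$ of order $n$. Hence Theorem \ref{lower} is attained, up to a constant,
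for each order of $\nu$ between $M\sqrt{sp}$ and $p$. In particular, if $p\ge M^2s$, the choice
$n=\lceil M\sqrt{sp}\rceil$ shows that $\sigma^2\sqrt{sp}$ is the order of the smallest
worst-case value of $\err(\hb)$ over all sample sizes, designs and tunings.

The numerical procedure of \citet{VDD} uses a local optimizer, thresholds its output and then
refits. Our theorems do not apply to those further steps or to non-global local minima. The
constants have not been optimized, and are not informative at the sizes of their simulations.

\section*{Appendix A: Proofs}

Multiplying $Y$ by a positive number multiplies the minimizers by the same number, so we take
$\sigma=1$. Throughout, $r=Y-X\hb=\epsilon-Xu$, $\Lambda=\lambda\|r\|$ and $g=X^T\epsilon$.

In the first lemma, part (a) is the usual passage from the square root loss to the squared loss
\citep[cf.][]{SZ}. For $\theta=1/2$, part (b) restates Lemma 2 and Result 1 of \citet{VDD}.
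Part (c) is a form of the noise barrier of \citet{Bellec} in which global optimality takes the
place of convexity.

\begin{lemma}\label{opt}
Let $\hb$ be a global minimizer of (\ref{obj}) with penalty $f_\theta$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] $\hb$ minimizes $F(\beta)=\frac12\|Y-X\beta\|^2+\Lambda f_\theta(\beta)$. In
particular,
\begin{equation}\label{basic}
\Lambda f_\theta(\hb)\le\Lambda f_\theta(\beta^*)+g^Tu .
\end{equation}
\item[(b)] If $\hb\ne0$, there is $z\in[-1,1]^p$, with $z_j=\sgn\hb_j$ when $\hb_j\ne0$, such that
\[
X^Tr=\Lambda f_\theta(\hb)\Big(\frac{\theta z}{\|\hb\|_1}+\frac{(1-\theta)\hb}{\|\hb\|^2}\Big).
\]
\item[(c)] $F(\hb)=\frac12\|r\|^2+r^TX\hb$, and
$Y^TX\gamma-\Lambda f_\theta(\gamma)\le\|X\hb\|\,\|X\gamma\|$ for all $\gamma$.
\item[(d)] $f_\theta(\hb)\le f_\theta(X^+Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $\beta$,
\[
\tfrac12(\|Y-X\beta\|^2-\|r\|^2)\ge\|r\|(\|Y-X\beta\|-\|r\|)\ge\Lambda(f_\theta(\hb)-f_\theta(\beta)),
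\]
which proves (a). By the weighted arithmetic--geometric mean inequality,
\[
f_\theta(\beta)\le f_\theta(\hb)\Big(\theta\frac{\|\beta\|_1}{\|\hb\|_1}
+(1-\theta)\frac{\|\beta\|}{\|\hb\|}\Big),
\]
with equality at $\hb$. So $\hb$ still minimizes $F$ when the penalty is replaced by this convex
majorant, and (b) is the subgradient condition for that problem.

By (b), $r^TX\hb=\Lambda f_\theta(\hb)$, and this is also true if $\hb=0$. Thus
$F(\hb)=\frac12\|r\|^2+r^TX\hb=\frac12\|Y\|^2-\frac12\|X\hb\|^2$. For $t>0$ the inequality
$F(t\gamma)\ge F(\hb)$ now reads
\[
Y^TX\gamma-\Lambda f_\theta(\gamma)\le\frac{\|X\hb\|^2}{2t}+\frac t2\|X\gamma\|^2,
\]
and the infimum over $t$ gives (c). Finally, (d) holds because $X^+Y$ has the shortest possible
residual.
\end{proof}

\begin{proof}(Proposition \ref{ridge}.)
We take $\beta^*=R\zeta$, where $\zeta$ has exactly $s$ non-zero entries, each equal to
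$\pm s^{-1/2}$. The average of $\zeta\zeta^T$ over all such vectors is $I_p/p$. We shall use
$f_\theta(\gamma)\le p^{\theta/2}\|\gamma\|$ and $p^{\theta/2}\sqrt{d/p}=s^{\theta/2}/8$.

Suppose that $\|u\|\le R/2$. Then $\|\hb\|\ge R/2$ and $\|\hb\|_1\ge\sqrt sR/2$. On the support
of $\beta^*$, each index with $\sgn\hb_j\neq\sgn\beta_j^*$ contributes at least $R^2/s$ to
$\|u\|^2$. There are at most $s/4$ such indices, so $z^T\beta^*\ge\sqrt sR/2$. The angle between
$\hb$ and $\beta^*$ is at most $\pi/6$, so $\hb^T\beta^*/\|\hb\|\ge R/2$. Using
Lemma \ref{opt}(b) and the arithmetic--geometric mean inequality, we get
\begin{equation}\label{near}
f_\theta(\hb)\ge\frac{s^{\theta/2}R}2,\qquad
r^TX\beta^*\ge\Lambda(z^T\beta^*)^\theta\Big(\frac{\hb^T\beta^*}{\|\hb\|}\Big)^{1-\theta}
\ge\frac{\Lambda s^{\theta/2}R}2 .
\end{equation}

\emph{Case 1: $\rank X\le d$.} By averaging, some $\zeta$ has $\|X^+X\zeta\|^2\le d/p$.
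Lemma \ref{opt}(d) gives $f_\theta(\hb)\le s^{\theta/2}R/8+p^{\theta/2}\|X^+\epsilon\|$. As
$R\to\infty$ this contradicts (\ref{near}), for all $\lambda$ at once, with probability tending
to one. Then $\|u\|>R/2$, and both assertions follow.

\emph{Case 2: $\rank X>d$.} For $\mu>0$ put $B=X^T(XX^T+\mu I)^{-1}$ and $H=XB$. Then
\[
0\preceq H\preceq I,\qquad \mu B^TB=H(I-H),\qquad (I-H)XX^T=\mu H .
\]
As $\mu$ grows, $\tr H$ decreases continuously from $\rank X$ to $0$. Choose $\mu$ so that
$\tr H=d$. Then $d\le\tr(XX^T)/\mu=p/\mu$. Set $R^2=p/(4\mu)\ge d/4$ and $y=X\beta^*$. The
average of $y^T(I-H)y$ over $\zeta$ is $R^2\mu d/p=d/4$, so we can fix $\zeta$ with
$y^T(I-H)y\le d/4$.

The variable $\epsilon^TH\epsilon$ has mean $d$ and variance at most $2d$. The variable
$2y^T(I-H)\epsilon$ has mean $0$ and variance at most $d$. By Chebyshev's inequality, with
probability at least $1-192/d$ both are within $d/8$ of their means. On this event the ridge
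estimate $\gamma=BY$ satisfies
\begin{gather*}
\|Y-X\gamma\|^2\le Y^T(I-H)Y\le\|\epsilon\|^2-d/2,\\
\sqrt\mu\,\|\gamma\|\le\{y^T(I-H)y\}^{1/2}+(\epsilon^TH\epsilon)^{1/2}\le2\sqrt d .
\end{gather*}
Hence $f_\theta(\gamma)\le4Rp^{\theta/2}\sqrt{d/p}=s^{\theta/2}R/2$. Since $\epsilon=r+Xu$,
parts (a) and (c) of Lemma \ref{opt} give
\[
\tfrac12\|\epsilon\|^2-\tfrac12\|Xu\|^2+r^TX\beta^*=F(\hb)\le F(\gamma)
\le\tfrac12\|\epsilon\|^2-\frac d4+\frac{\Lambda s^{\theta/2}R}2 .
\]
If $\|u\|\le R/2$, then (\ref{near}) yields $\|Xu\|^2\ge d/2$, whatever the value of $\Lambda$.
Otherwise $\|u\|^2>R^2/4\ge d/16$.
\end{proof}

From now on $\theta=1/2$. Fix a vector $\xi$ whose first $s$ entries are $\pm s^{-1/2}$ and
whose other entries are zero, with $\xi_1>0$ and $\|X\xi\|\le1$. It exists because $\|X\xi\|^2$
averages to one over the signs. Let $P$ be the orthogonal projection onto the column space of
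$X$, and let $\mathcal E$ be the event that
\begin{gather*}
\sqrt n/2\le\|\epsilon\|\le2\sqrt n,\qquad \|P\epsilon\|\le2\sqrt m,\qquad \|g\|^2\ge p/2,\\
\|Xg\|\le C_0p/\sqrt\nu,\qquad \|g\|_4\le C_0p^{1/4},\qquad |g^T\xi|\le C_0 .
\end{gather*}
The variable $\|g\|^2$ has mean $p$ and variance $2p^2/\nu$. Also $\E\|Xg\|^2=p^2/\nu$,
$\E\|g\|_4^4=3p$ and $\E(g^T\xi)^2\le1$. Since $n\ge m\ge\nu$, the inequalities of Chebyshev
and Markov provide $C_0\ge1$ and $\nu_0$, depending only on $\alpha$, such that $\mathcal E$ has
probability at least $1-\alpha$ when $\nu\ge\nu_0$. The next two lemmas and the proofs of the
three theorems are deterministic on $\mathcal E$. Put
\[
\eta=(20C_0)^{-1},\qquad \delta=(120C_0)^{-2}.
\]

\begin{lemma}\label{barrier}
On $\mathcal E$, a PED estimate with $2\|X\beta^*\|+\|Xu\|\le5\eta\sqrt\nu$ has
$\Lambda\ge p^{1/4}/3$.
\end{lemma}

\begin{proof}
Lemma \ref{opt}(c) with $\gamma=g$, together with (\ref{holder}), gives
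\[
\Lambda p^{1/4}\|g\|\ge\|g\|^2-(2\|X\beta^*\|+\|Xu\|)\|Xg\|\ge\|g\|^2-p/4\ge\|g\|^2/2 .
\]
Now use $\|g\|\ge\sqrt{p/2}$.
\end{proof}

The next lemma shows how a large coefficient biases the others. It plays the part that the
large signal bias plays in \citet{Bellec}. Here $e_1$ is the first coordinate vector.

\begin{lemma}\label{mask}
Let $\beta^*=Re_1+b\xi$ with $0<b\le R$, and let $A=\|\beta^*\|_1=R+\sqrt s\,b$. On
$\mathcal E$, a PED estimate with $\Lambda\ge p^{1/4}/24$ and $\|u\|\le\delta R$ satisfies
$\|u\|_1\le12A$. If also $\|u\|\le b/2$, then
\[
\|Xu\|\ge\frac1{500}\Big(\frac{s\sqrt p\,R}{A}\Big)^{1/2}-C_0 .
\]
\end{lemma}

\begin{proof}
Write $\hat A=\|\hb\|_1$. We have $R\le\|\beta^*\|\le2R$ and $\|\hb\|\ge R/2$. By (\ref{basic}),
(\ref{holder}) and $g^Tu\le\|g\|_4\|u\|_{4/3}$,
\[
\sqrt{\hat AR/2}\le f(\hb)\le f(\beta^*)+24C_0f(u)
\le\sqrt{2AR}+\tfrac15\sqrt R\,\big(\sqrt{\hat A}+\sqrt A\big).
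\]
Therefore $\hat A\le11A$, which gives $\|u\|_1\le12A$ and $\hat k^2\ge R/(22A)$.

Suppose that $\|u\|\le b/2$. Each non-zero $\beta_j^*$ has the sign of $\xi_j$ and modulus at
least $b/\sqrt s$. Counting sign changes as before (\ref{near}) gives $z^T\xi\ge\sqrt s/2$.
Also $\hb^T\xi\ge b-\|u\|>0$. By Lemma \ref{opt}(b),
\[
\tfrac14\Lambda\hat k\sqrt s\le r^TX\xi=g^T\xi-(Xu)^TX\xi\le C_0+\|Xu\| .
\]
The claim follows since $96\sqrt{22}<500$.
\end{proof}

\begin{proof}(Theorem \ref{lower}.)
If $\nu<\sqrt{sp}$, apply Proposition \ref{ridge} with $\theta=1/2$. Otherwise
$\sqrt{sp}\le\psi(\nu)\le\nu$, and $\nu\ge\nu_0$ if $p_0$ is large. Take
\begin{equation}\label{hard}
\beta^*=Re_1+b\xi,\qquad R=\eta\sqrt\nu,\qquad b=\eta\sqrt{\psi(\nu)} .
\end{equation}
We claim that on $\mathcal E$ all PED estimates satisfy
\begin{equation}\label{claim}
\max\{\|u\|,\|Xu\|\}>\delta b .
\end{equation}
Suppose not. Since $\|X\beta^*\|\le2R$ and $\|Xu\|\le R$, Lemma \ref{barrier} applies, and then
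so do both parts of Lemma \ref{mask}. As $\psi(\nu)^3\le sp\nu$,
\[
\frac{s\sqrt p\,R}A\ge\frac12\min\Big\{s\sqrt p,\ \Big(\frac{sp\nu}{\psi(\nu)}\Big)^{1/2}\Big\}
\ge\frac{\psi(\nu)}2 .
\]
Because $\psi(\nu)\ge\sqrt{p_0}$, for large $p_0$ we obtain
$\|Xu\|\ge\sqrt{\psi(\nu)}/1000>\delta b$, a contradiction.
\end{proof}

\begin{proof}(Theorem \ref{exact}(a).)
The hypothesis implies $p\ge M^2$. For large $M$ we have $\nu\ge\sqrt{sp}$ by (\ref{nu}), so
(\ref{claim}) holds on $\mathcal E$ for the vector (\ref{hard}). By (\ref{nu}), $b^2$ has the
order of $\psi(m)$. Suppose that $\min\{\|u\|,\|Xu\|\}\le c_1b$. We derive a contradiction when
$c_1$ is small and $M$ is large, in terms of $K$ and $\alpha$. From $n\ge M\sqrt{sp}$ and
$\nu\le n$ we have
\begin{equation}\label{small}
\kappa f(\beta^*)\le2\kappa s^{1/4}R\le\frac{2R}{\sqrt M},\qquad
\kappa^2A\le\eta\sqrt{\frac pn}+\frac bM\le\frac{2b}{\sqrt M}.
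\end{equation}
We first show that
\begin{equation}\label{loc}
\|Xu\|\le R\quad\text{and}\quad\|u\|\le\delta R .
\end{equation}

\emph{Case 1: $\|Xu\|\le c_1b$.} The first inequality is clear, so $\Lambda\ge p^{1/4}/3$ by
Lemma \ref{barrier}. Then (\ref{basic}) and $g^Tu\le2\sqrt n\|Xu\|$ give
$\kappa f(\hb)\le\kappa f(\beta^*)+6\|Xu\|$. Since $\|u\|_{4/3}\le f(\hb)+f(\beta^*)$, (R1)
yields $\|u\|\le K(7\|Xu\|+4R/\sqrt M)\le\delta R$.

\emph{Case 2: $\|u\|\le c_1b$.} The second inequality is clear. If $\sqrt{p/n}\le2K$, then (R2)
gives $\|Xu\|\le K(1+2K)\|u\|\le R$. If $\sqrt{p/n}>2K$, then $m=n$, and by (R3) the operator
norm of $X^+$ is at most $2K\sqrt{n/p}$. As $\|Y\|\le4\sqrt n$, Lemma \ref{opt}(d) and
(\ref{nu}) give $\kappa f(\hb)\le8K\sqrt n\le16K^2R/\eta$. Hence
\[
\kappa^2\|u\|_1\le\frac{\kappa^2f(\hb)^2}{\|\hb\|}+\frac{\kappa^2f(\beta^*)^2}{\|\beta^*\|}\le C_1R,
\]
where $C_1$ depends only on $K$ and $\alpha$. By (R2) and (\ref{holder}),
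$\|Xu\|\le K\|u\|+K\sqrt{C_1R\|u\|}\le R$.

Given (\ref{loc}), Lemmas \ref{barrier} and \ref{mask} show that $\|u\|_1\le12A$. By
(\ref{holder}) and (\ref{small}),
\[
\kappa\|u\|_{4/3}\le\Big(\frac{24b\|u\|}{\sqrt M}\Big)^{1/2}\le\frac{\|u\|}{2K}+\frac{12Kb}{\sqrt M}.
\]
Substituting in (R1) and (R2), we find
\[
\max\{\|u\|,\|Xu\|\}\le2K\min\{\|u\|,\|Xu\|\}+24K^2b/\sqrt M\le\delta b,
\]
which contradicts (\ref{claim}).
\end{proof}

\begin{proof}(Theorem \ref{pivot}(a).)
If $\nu<\sqrt{sp}$ the result follows from Theorem \ref{lower}. Otherwise we work on
$\mathcal E$. If $\lambda<p^{1/4}/(6\sqrt n)$, take $\beta^*=0$. Comparison with $\beta=0$ in
(\ref{obj}) gives $\|r\|\le\|\epsilon\|\le2\sqrt n$. Thus $\Lambda<p^{1/4}/3$, and
Lemma \ref{barrier} forces $\|Xu\|>5\eta\sqrt\nu$.

If $\lambda\ge p^{1/4}/(6\sqrt n)$, take $\beta^*=Re_1+b\xi$ with $b^2=s\sqrt p$ and
$R=\sqrt s\,b$, so that $A=2R$. We are done if $\|Xu\|>\sqrt n/4$ or $\|u\|>\delta b$. In the
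remaining case $\|r\|\ge\sqrt n/4$, so $\Lambda\ge p^{1/4}/24$. Lemma \ref{mask} then gives
$\|Xu\|\ge b/1000$ for large $p_0$.
\end{proof}

\begin{proof}(Theorems \ref{exact}(b) and \ref{pivot}(b).)
Let $Q=4C_0+4$, $L=10^4K^2Q$ and $M\ge(200K^2L)^3\vee4K^2\nu_0$. Then $\nu\ge\nu_0$ by
(\ref{nu}), and we work on $\mathcal E$. Let $t=\sqrt{\psi(m)}$ for Theorem \ref{exact}, and
$t=(s\sqrt p)^{1/2}$ for Theorem \ref{pivot}. In both cases $t^2\le M^{-2/3}m$, so
\begin{equation}\label{trange}
t^2\ge\sqrt{sp},\qquad Lt\le\sqrt m/(200K^2).
\end{equation}
Now $\beta^*$ is any $s$-sparse vector, and we write
\[
R=\|\beta^*\|,\qquad A=\|\beta^*\|_1,\qquad
\omega=\Big(\frac{A\vee\sqrt s\,t}{R\vee t}\Big)^{1/2}.
\]
From $R\le A\le\sqrt sR$ we get $1\le\omega^2\le\sqrt s$ and $A\le\omega^2R$. The tuning
parameter is $\lambda=\Lambda_0/\sqrt n$, where
\begin{equation}\label{tuning}
\Lambda_0=Lt\omega/\sqrt s\ \ \text{for Theorem \ref{exact}},\qquad
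\Lambda_0=Lp^{1/4}\ \ \text{for Theorem \ref{pivot}}.
\end{equation}
Let $v$ be the part of $u$ outside the support of $\beta^*$, and put
\[
x=\|u\|\vee t,\qquad D=3Ltx,\qquad W=p^{1/4}f(v),\qquad \Delta=f(\hb)-f(\beta^*).
\]
Splitting $u$ into $u-v$ and $v$, and using (\ref{holder}) and (\ref{trange}), we have
\begin{equation}\label{split}
p^{1/4}\|u\|_{4/3}\le tx+W,\qquad D^2/n\le x^2/(4000K^4).
\end{equation}

\emph{Step 1: increments of the penalty.} We claim that
\begin{equation}\label{inc}
\Delta\ge\sqrt{\tau\|v\|_1}-2\sqrt s\,x/\omega-\omega\tau
\qquad\text{for }0\le\tau\le\|\hb\|.
\end{equation}
This is clear if $\beta^*=0$. Otherwise, use $\|\hb\|_1\ge(A-\sqrt s\,x)_++\|v\|_1$ and
$\|\hb\|=(\|\hb\|-\tau)+\tau$. The Cauchy--Schwarz inequality gives
\[
f(\hb)\ge\sqrt{(A-\sqrt s\,x)_+(R-x-\tau)_+}+\sqrt{\tau\|v\|_1}.
\]
For $a,a'\ge0$ we have $\sqrt{(1-a)_+(1-a')_+}\ge1-\min(a,1)-a'$. Hence
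\[
\Delta\ge\sqrt{\tau\|v\|_1}-\sqrt{AR}\,\min\{1,\sqrt s\,x/A\}-\sqrt{A/R}\,(x+\tau).
\]
Since $x\ge t$, the minimum is at most $\sqrt s\,x/(A\vee\sqrt s\,t)$, so the first subtracted
term is at most $\sqrt s\,x/\omega$. The second is at most
$\omega(x+\tau)\le\sqrt s\,x/\omega+\omega\tau$. This proves (\ref{inc}).

\emph{Step 2: comparison with the truth.} By optimality,
$0\le\|\epsilon-Xu\|\le\|\epsilon\|-\lambda\Delta$. Squaring gives
\[
\|Xu\|^2\le2g^Tu-\lambda\Delta(2\|\epsilon\|-\lambda\Delta).
\]
If $\Delta\ge0$, the right side is at most $2g^Tu-\Lambda_0\Delta/2$. If $\Delta<0$, it is at
most $2g^Tu+4\Lambda_0|\Delta|+\Lambda_0^2\Delta^2/n$. Thus, for any $T\ge0$,
\begin{equation}\label{impl}
\Lambda_0\Delta\ge T-D\quad\Longrightarrow\quad\|Xu\|^2\le2g^Tu-T/2+4D+D^2/n .
\end{equation}
Moreover $2g^Tu-\|Xu\|^2\le\|P\epsilon\|^2\le4m$, so
\begin{equation}\label{cap}
\Lambda_0\Delta\le8m .
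\end{equation}

\emph{Step 3: a sufficient inequality.} We show that both upper bounds follow from
\begin{equation}\label{key}
\Lambda_0\Delta\ge QW-D .
\end{equation}
By (\ref{split}), $2g^Tu\le2C_0(tx+W)\le D+2C_0W$. So (\ref{key}) and (\ref{impl}) give
\begin{equation}\label{pred}
\|Xu\|^2+2W\le5D+D^2/n .
\end{equation}
By (\ref{key}), (\ref{cap}) and $Q\ge8$, we have $W\le n+D$. Using this twice gives
$W^2/n\le W+D+D^2/n$. Now (R1), (\ref{split}) and (\ref{pred}) yield
\[
\frac{\|u\|^2}{2K^2}\le\|Xu\|^2+\frac{2D^2+2W^2}n\le7D+\frac{5D^2}n\le21Ltx+\frac{x^2}{4K^2}.
\]
Whether $x=\|u\|$ or $x=t$, it follows that $x\le84K^2Lt$. Then (\ref{pred}) and (\ref{split})
bound $\|Xu\|^2$ by a constant multiple of $t^2$, as required.

For Theorem \ref{pivot}, take $\tau=\|v\|\le\|\hb\|$ in (\ref{inc}). This gives
$\Lambda_0\Delta\ge LW-3Lp^{1/4}\sqrt s\,x\ge QW-D$, and the proof of that theorem is complete.

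\emph{Step 4: the oracle choice.} For Theorem \ref{exact}, let
$\tau=Q^2\sqrt p\,\|v\|/\Lambda_0^2$. If $\tau\le\|\hb\|$, then (\ref{inc}) gives
\[
\Lambda_0\Delta\ge QW-2Ltx-\frac{Q^2\sqrt{sp}}{Lt}\,x\ge QW-D,
\]
which is (\ref{key}). It remains to check that $\tau\le\|\hb\|$. This is immediate if
$\Lambda_0\ge Qp^{1/4}$, so assume that $\Lambda_0<Qp^{1/4}$. Since $\Lambda_0\ge Lt/\sqrt s$,
we then have $t^2<s\sqrt p$, and so $t^3=\sqrt{spm}$. Consequently
\[
\Lambda_0^2(R\vee t)\ge L^2t^3/\sqrt s=L^2\sqrt{pm}.
\]
This gives $R\vee t>(L/Q)^2\sqrt m$. As $t\le\sqrt m$, we conclude that
\begin{equation}\label{big}
R\ge24K\sqrt m,\qquad\Lambda_0^2R\ge L^2\sqrt{pm}.
\end{equation}
In Step 5 we show that $x\le12K\sqrt m$. It follows that
$\tau\le12KQ^2R/L^2\le R/2\le R-x\le\|\hb\|$, which finishes the proof.

\emph{Step 5: exclusion of distant minimizers.} Assume (\ref{big}) and suppose that
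$x>12K\sqrt m$. Then $x=\|u\|$, and $D\le x^2/(800K^3)$ by (\ref{trange}). Taking $\tau=0$ in
(\ref{inc}) gives $\Lambda_0\Delta\ge-D$. Also
$2g^Tu\le4\sqrt m\|Xu\|\le\frac12\|Xu\|^2+8m$. So (\ref{impl}) with $T=0$ yields
\[
\|Xu\|^2\le16m+8D+2D^2/n\le x^2/(4K^2).
\]
By (R1) and (\ref{split}), $tx+W\ge x\sqrt n/(2K)$, and hence $W\ge x\sqrt m/(4K)$. In other
words,
\[
\|v\|_1\|v\|\ge qx^2,\qquad\text{where } q=\frac m{16K^2\sqrt p}\ge8\sqrt s .
\]
In particular $\|v\|_1\ge qx\ge2\sqrt s\,x$, so $\|\hb\|_1\ge A+\|v\|_1/2$. By considering
$x\le R/2$ and $x>R/2$ separately, we also see that
$\|\hb\|\ge\max\{R-x,\|v\|\}\ge R\|v\|/(2x)$. Since $A\le\sqrt sR\le qR/8$,
\[
f(\hb)^2\ge A(R-x)+qRx/4\ge AR+qRx/8 .
\]
On the other hand, (\ref{cap}) gives $f(\hb)\le\sqrt{AR}+8m/\Lambda_0$. Combining these two
bounds with $A\le\omega^2R$, (\ref{trange}) and (\ref{big}), we obtain
\[
x\le128K^2\sqrt p\,\Big(\frac{16\omega}{\Lambda_0}+\frac{64m}{\Lambda_0^2R}\Big)
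\le128K^2\Big(\frac{16t}L+\frac{64\sqrt m}{L^2}\Big)<\sqrt m,
\]
a contradiction.
\end{proof}

\begin{proof}(Proposition \ref{gauss}.)
We use the Gaussian case of Theorem 1.1 of \citet{LMPV}, a case which they attribute to
Schechtman. If $G$ has $k$ rows and independent $N(0,1)$ entries, and $\mathcal T$ is a bounded
set, then
\[
\E\sup_{y\in\mathcal T}\big|\,\|Gy\|-\sqrt k\,\|y\|\,\big|\le C'\,\E\sup_{y\in\mathcal T}|h^Ty|,
\]
where $h$ is a standard Gaussian vector and $C'$ is an absolute constant.

Write $Z=G\Sigma^{1/2}$. For $\mathcal T=\{\Sigma^{1/2}v:\|v\|_{4/3}\le1\}$, the expectation on
the right is $\E\|\Sigma^{1/2}h\|_4\le(3p)^{1/4}$. For $G^T$ and the unit sphere of
$\mathbb R^n$, it is at most $\sqrt n$. By Markov's inequality there is $C''$, depending only on
$\alpha$, such that with probability at least $1-\alpha/2$, for all $v$ and $w$,
\[
\big|\,\|Zv\|/\sqrt n-\|\Sigma^{1/2}v\|\,\big|\le C''\kappa\|v\|_{4/3},\qquad
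\|G^Tw\|\ge(\sqrt p-C''\sqrt n)\|w\| .
\]
Since the eigenvalues of $\Sigma$ lie in $[1/a,a]$, the matrix $Z/\sqrt n$ satisfies (R1)--(R3)
with a constant depending only on $a$ and $\alpha$. If $n\ge C\log(2p)$, the chi-squared tail
bound and a union bound show that $1/2\le\|Z_j\|/\sqrt n\le2$ for all $j$, with probability at
least $1-\alpha/2$. Rescaling the columns by factors in $[1/2,2]$ multiplies the constant in
(R1)--(R3) by at most $4$.
\end{proof}

\end{document}
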